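# EXACT WHITENING OF OBSERVATION NOISE BY AN INDEPENDENT TEST PERTURBATION AT THE INPUT

Claude

*Autonomous unpublished manuscript*

A parameter from a known interval is observed through a test perturbation of random sign, in noise that may depend on the entire past. It is shown that if each sign is independent of the current noise and the past, and the noise is bounded in probability, then a finite random number of measurements yields an estimator whose error is *exactly* Gaussian with a prescribed variance. Under a known bound $\sigma^2$ on the conditional second moments of the noise, the mean number of measurements needed is, as the perturbation fades, asymptotically the same as for white Gaussian noise of variance $\sigma^2$. If such noise is only conditionally uncorrelated with the perturbation, no exact procedure has bounded mean duration, and the order of the cost of approximate procedures is found.

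## 1. INTRODUCTION

A random test perturbation makes identification possible when almost nothing is known about the noise. In [1] Granichin used this device in a stochastic approximation procedure, for noise that has bounded second moments and is uncorrelated with the perturbation. Linear regression in arbitrary noise was studied in [2, 3]. In [5] the rates of zero-order minimization from [4] were obtained for noncentered dependent noise with bounded second moments. In [6, 7] sequential design problems were solved for a bounded arbitrary offset plus sub-Gaussian noise. In [8] the regression rate was found when only a fraction of the noise values are bounded, and in [9] deviation bounds with nearly Gaussian constants were obtained for the mean under finite variance.

These papers show, one problem at a time, that the accuracy resembles that for white Gaussian noise. This suggests a question: can the test perturbation actually *convert* the unknown noise into white Gaussian noise, and at what price? If so, any procedure justified for Gaussian noise can be applied without a new analysis.

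Exact finite-sample results are known in narrower forms. In [10, 11] random signs give confidence regions of guaranteed level, but the size of a region depends on the noise. Stein's two-stage rule [12] removes an unknown variance from noise that is already Gaussian. The simulation methods of [13, 14] start from coins, whose bias would here depend on the unknown noise. The reductions between location models in [15] are approximate and assume a known noise law.

Below, an exact conversion is constructed for noise that is unknown, may have no moments, and may react to the past. We determine its cost and show that independence of the perturbation cannot be replaced by uncorrelatedness. We know of no earlier exact conversion, even for independent observations from an unknown symmetric law.

The proofs borrow several devices: sampling of power series [16], Poisson rejection [17], stakes proportional to the remaining capital [18], Lindeberg's telescoping argument, and rare outliers in lower bounds [19, 20].

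## 2. THE BASIC RESULT

Let the observations be
$$Y_t=\delta s_t\mu+\xi_t,\qquad t=1,2,\dots\tag{1}$$
Here $\mu\in[-1,1]$ is unknown, $\delta>0$ is the known amplitude of the test perturbation, and $s_t=\pm1$ are observed fair signs. A procedure may draw auxiliary random numbers, each independent of everything preceding it. Let $\mathcal F_{t-1}$ be the $\sigma$-algebra of everything that precedes measurement $t$, these numbers included.

We use the first of the following conditions together with one of the others.

1. The sign $s_t$ is independent of the $\sigma$-algebra generated by $\mathcal F_{t-1}$ and $\xi_t$.
2. The noise is bounded in probability: $\sup_t\mathrm P(|\xi_t|>K)\to0$ as $K\to\infty$.
3. For known $\sigma>0$ and $0<\alpha\le1/2$, we have $\mathrm P(|\xi_t|\le\sigma\mid\mathcal F_{t-1})\ge\alpha$.
4. For known $\sigma>0$, we have $\mathrm E(\xi_t^2\mid\mathcal F_{t-1})\le\sigma^2$.

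Fix $\tau>0$. A procedure is called *exact* on a class of noises if, for every $\mu$ and every noise of the class, it stops after an almost surely finite number $N$ of measurements and returns
$$\hat\mu\sim\mathcal N(\mu,\tau^2).\tag{2}$$
The *cost* of the class is the infimum, over exact procedures, of the supremum of $\mathrm EN$ over $\mu$ and the class. Only measurements are counted. The letter $C$ denotes absolute constants.

The construction rests on the following recursion, written in units in which $\delta\le1$:
$$\begin{aligned}
T_t&=\tanh(s_tY_t/100),& \gamma_t&=\kappa_t\left(\frac{1+p_{t-1}}4-|a_{t-1}|\right),\\
a_t&=a_{t-1}+\gamma_tT_t,& p_t&=p_{t-1}+\frac{\delta}{10}\,\gamma_t(1-T_t^2),
\end{aligned}\tag{3}$$
where $0<\kappa_t\le1/2$. One *stage* starts from $a=p=0$ and ends when $p_t\ge3/4$. The final value of $a$ is a bounded but biased estimator of $\mu/10$. Its bias is the mean of a power series in $\mu$ whose coefficients are *observable* and small, so it can be removed by recursive calls.

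**THEOREM 1.** (a) For any $\delta,\tau>0$ there is a single procedure that is exact for all noises satisfying conditions 1 and 2.

(b) If $\delta\le\sigma$ and $\tau\le1$, the cost $N_*$ of the class given by conditions 1 and 3 satisfies
$$\frac14\left(\frac{\sigma}{\alpha\delta\tau}\right)^2\le N_*\le C\left(\frac{\sigma}{\alpha\delta\tau}\right)^2 .$$

The constant supplied by the proof is large. Under condition 4, however, the entire loss disappears as the perturbation fades.

**THEOREM 2.** Let $N_*(\delta,\tau)$ be the cost of the class given by conditions 1 and 4. Then, uniformly in $0<\tau\le1$,
$$N_*(\delta,\tau)=(1+o(1))\,\frac{\sigma^2}{\delta^2\tau^2}\qquad\text{as }\delta/\sigma\to0.\tag{4}$$
For every fixed $\delta/\sigma$, on the other hand, $\inf_\tau\delta^2\tau^2N_*(\delta,\tau)/\sigma^2>1$.

The quantity $\sigma^2/(\delta\tau)^2$ is the number of measurements that least squares needs to achieve (2) when the noise is white Gaussian with variance $\sigma^2$.

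The procedures may be started at any finite stopping time, with $\mu,\delta,\tau$ determined by the past. Both (2) and the upper bounds then hold conditionally on that past. The normalized errors of successive runs are therefore independent standard normal variables, that is, white Gaussian noise.

A known interval for $\mu$ is essential. On the whole line, no procedure exact under conditions 1 and 4 has bounded mean duration (see the Appendix).

We now replace independence by uncorrelatedness, in the conditional form used in the proof in [1]. Let $\mu\in[-1,1]^k$. At each instant an index $i_t$ is chosen from the past, and $Y_t=s_t\mu_{i_t}+\xi_t$ is observed. The fair sign $s_t$ is independent of $\mathcal F_{t-1}$, and the noise satisfies only
$$\mathrm E(s_t\xi_t\mid\mathcal F_{t-1})=0,\qquad \mathrm E(\xi_t^2\mid\mathcal F_{t-1})\le1.\tag{5}$$

**THEOREM 3.** Consider procedures whose output law is within $\varepsilon$ of $\mathcal N(\mu,I_k)$ in total variation, for all $\mu$ and all noises satisfying (5). For $0<\varepsilon\le1/24$, the infimum $N_u$ of their worst-case mean durations satisfies
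$$\frac{k^{3/2}}{144\,\varepsilon}\le N_u\le\frac{Ck^{3/2}}{\varepsilon}.$$
In particular, no exact procedure has bounded mean duration, even for $k=1$.

If condition 1 is added to (5), Theorem 1 gives $\varepsilon=0$ with at most $Ck$ measurements on average. The proofs of Theorems 1–3 are given in the Appendix.

## 3. EXAMPLES

**Stochastic approximation.** Let a function $B$, with a known bound $|B|\le D$, be observed with additive noise $\xi_t$. Fix a point $x_0$, and take any procedure designed for white Gaussian noise of variance $\tau_0^2\le4D^2$.

When that procedure requests a point $x$, measure at $x$ if $s_t=1$ and at $x_0$ if $s_t=-1$, as in the one-point comparison of [6]. This is model (1) with
$$\delta=D,\qquad \mu=\frac{B(x)-B(x_0)}{2D},$$
and with noise $\xi_t+(B(x)+B(x_0))/2$. Apply Theorem 1 with $\tau=\tau_0/(2D)$ and pass on $2D\hat\mu$.

Under conditions 1 and 2, the requests, answers and estimates then have precisely the joint law they would have for the function $B-B(x_0)$ in white Gaussian noise. Under conditions 1 and 3 the same holds at a mean cost of at most $C(\sigma+D)^2/(\alpha\tau_0)^2$ measurements per request. Thus every convergence theorem, risk bound, limit law or stopping rule that is insensitive to an additive constant in $B$ carries over. This includes the rates of [4], expressed in the mean number of measurements, with no moment assumption on the noise.

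**Detection.** Consider the detection problem of [1] with a binary signal: $y_t=\theta x_t+v_t$, where $x_t=\delta s_t$ and $\theta\in\{0,1\}$. Under conditions 1 and 4, both error probabilities of the rule $\hat\theta>1/2$ equal $\Phi(-1/(2\tau))$ for every admissible noise, where $\Phi$ is the standard normal distribution function. By (4), for a weak signal and $\tau\le1$ the mean duration is asymptotically no greater than that of the best fixed-length test in Gaussian noise of variance $\sigma^2$.

## 4. IDENTIFICATION OF A LINEAR DYNAMIC OBJECT

Consider the object
$$y_j+a^{(1)}y_{j-1}+\dots+a^{(l)}y_{j-l}=b^{(1)}u_{j-1}+\dots+b^{(m)}u_{j-m}+v_j,$$
whose coefficients lie in a known compact set. Stability is not assumed. As in [1], we estimate the vector $\theta$ of the first $n=l+m$ coefficients of the impulse response, which determines a controllable object.

Divide time into cycles of length $n$. At the start $j$ of cycle $t$, choose nominal controls $\bar u_j,\dots,\bar u_{j+n-1}$ from the past by any rule. Let $R_t$ be one plus the sum of the moduli of these controls, of $y_j,\dots,y_{j-l+1}$, and of $u_{j-1},\dots,u_{j-m+1}$. Add $\rho R_ts_t$ to $\bar u_j$, where $\rho>0$ is fixed, and apply the other controls unchanged. Scaling the perturbation by $R_t$ is the device of [1].

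**THEOREM 4.** Let each $s_t$ be independent of the past and the disturbances of its own cycle, taken jointly, and let $\{v_j\}$ be bounded in probability. Then for any $\varepsilon>0$ an experiment of almost surely finite length yields $\hat\theta\sim\mathcal N(\theta,\varepsilon^2I_n)$. If the second moments of the disturbances, conditional on the past at the start of their cycle, have a known bound, the mean length can be made $O(\varepsilon^{-2})$ as $\varepsilon\to0$.

Indeed, linearity gives
$$y_{j+i}/R_t=\rho s_t\theta^{(i)}+\xi_t^{(i)},\qquad i=1,\dots,n,$$
where $\xi_t^{(i)}$ is a function of the past and of $v_{j+1},\dots,v_{j+n}$. By compactness there is a known $D$ with $|\theta^{(i)}|\le D$ and $|\xi_t^{(i)}|\le D(1+|v_{j+1}|+\dots+|v_{j+n}|)$.

Hence conditions 1 and 2 hold with $\mu=\theta^{(i)}/D$ and $\delta=\rho D$. In the second case, condition 3 holds by Chebyshev's inequality. It remains to apply Theorem 1 to $i=1,\dots,n$ in turn.

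## APPENDIX

Put $Z_t=s_tY_t=\delta\mu+s_t\xi_t$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and $\varphi=\varphi_1$.

Statements about a subroutine are understood conditionally on the past at its start. If each call has conditional mean duration at most $L$, the mean total duration is at most $L$ times the mean number of calls, since the decision to make a call precedes it.

A *$w$-sign* is a variable with values $\pm1$ and conditional mean $w$. Successive $w$-signs are independent.

**LEMMA 1.** Under conditions 1 and 2, a $w$-sign with $w=\mu/10$ can be produced in almost surely finite time. Under conditions 1 and 3 with $\delta\le\sigma$, it can be produced in mean time at most $C\sigma^2/(\alpha\delta)^2$.

*Proof.* In the first case divide the observations by $\delta$, and in the second by $\sigma$. We may thus assume $\delta\le1$, and $\sigma=1$ in the second case. Put $h=\delta/10$ and $q_t=1-T_t^2$.

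*Step 1. An identity.* For $|T|\le1$ write
$$g(T,z)=\frac{\tanh z}{1-T\tanh z}=z+\sum_{k\ge2}g_k(T)z^k.$$
The series of $\tanh z$ is majorized coefficientwise by that of $z/(1-z)$. Hence $g$ is majorized by $z/(1-2z)$, so $|g_k(T)|\le2^{k-1}$. The addition formula gives
$$T_t-q_t\,g(T_t,hw)=\tanh(Z_t/100-hw)=s_t\tanh(\xi_t/100).\tag{A.1}$$
The right side has conditional mean zero. Since $|w|\le1/10$, we have $|g(T_t,hw)|\le h/8$, and therefore
$$|\mathrm E(T_t\mid\mathcal F_{t-1})|\le\tfrac h8\,\mathrm E(q_t\mid\mathcal F_{t-1}).\tag{A.2}$$

*Step 2. Duration of a stage.* Let $d_t^\pm=(1+p_t)/4\mp a_t$. By (3),
$$d_t^\pm-d_{t-1}^\pm=\gamma_t(hq_t/4\mp T_t),\qquad\gamma_t=\kappa_t\min(d_{t-1}^+,d_{t-1}^-).$$
Since $q_t/4+|T_t|\le1$, the relative increments of $d^\pm$ are at most $\kappa_t\le1/2$ in modulus. Thus $d_t^\pm>0$ and $0<\gamma_t\le1/4$. It follows that $0\le p_t\le1$ and $|a_t|\le1/2$ throughout the stage, its last step included.

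The product $d^+d^-$ starts at $1/16$ and never exceeds $1/4$. By (A.2), the increments of $d^\pm$ have conditional means at least $\gamma_th\,\mathrm E(q_t\mid\mathcal F_{t-1})/8$. One of the ratios $\gamma_t/d_{t-1}^\pm$ equals $\kappa_t$. Applying $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the increments of $\ln(d^+d^-)$ gives
$$\mathrm E\sum_t\left(\tfrac18h\kappa_tq_t-2\kappa_t^2\right)\le\ln4.\tag{A.3}$$
The sum runs over the stage, truncated after any fixed number of steps.

Under condition 3 we have $\mathrm E(q_t\mid\mathcal F_{t-1})\ge\alpha/2$. Take $\kappa_t=\kappa=h\alpha/64$. Each term of (A.3) then has conditional mean at least $2\kappa^2$, so the mean duration of a stage is at most $\kappa^{-2}$.

Under condition 2 take $\kappa_t=1/(2t)$, where $t$ is the overall time. By (A.3), the sum of $q_t/t$ over the stage is almost surely finite. We claim that, almost surely,
$$S_K=\sum_tt^{-1}\mathbf 1\{|\xi_t|\le K\}=\infty\quad\text{for some }K.$$
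Otherwise all $S_K$ are finite on an event of probability $2\eta>0$. Choose $K$ with $\sup_t\mathrm P(|\xi_t|>K)\le\eta/2$, and then $L$ with $\mathrm P(S_K\le L)\ge\eta$. This gives the contradiction
$$L\ge\mathrm E\,S_K\mathbf 1\{S_K\le L\}\ge\sum_t\frac{\eta}{2t}.$$
Since $q_t$ is bounded away from zero when $|\xi_t|\le K$, the claim shows that the stage ends almost surely.

*Step 3. Result of a stage.* By (A.1), with sums over the steps of the stage up to $t$,
$$w+\sum_j\gamma_js_j\tanh(\xi_j/100)=a_t+(1-p_t)w-\sum_{k\ge2}w^k\sum_j\gamma_jq_jg_k(T_j)h^k.$$
The left side is a martingale. The coefficients on the right are observable, and for $k\ge2$ that of $w^k$ has modulus at most $p_t(2h)^{k-1}\le5^{1-k}$. In particular the martingale is bounded.

Denote the coefficients at the end of the stage by $\beta_k$. Optional stopping gives
$$\mathrm E\sum_{k\ge0}\beta_kw^k=w.\tag{A.4}$$
Moreover, since $|\beta_0|\le1/2$ and $|\beta_1|\le1/4$,
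$$\sum|\beta_k|\le1,\qquad\sum k|\beta_k|\le\tfrac14+\tfrac9{16}=\tfrac{13}{16}.\tag{A.5}$$

*Step 4. Removal of the bias.* Keep a sign $S$ and a counter $J$, both initially 1. While $J>0$, run a stage and then make one random transition:

- With probability $|\beta_k|$, $k\ge0$, replace $(S,J)$ by $(S\operatorname{sgn}\beta_k,\,J-1+k)$.
- With the remaining probability, replace $S$ by a fair sign and $J$ by $J-1$.

By (A.5), the conditional mean increment of $J$ is at most $-3/16$. So $J$ reaches zero after at most $16/3$ stages on average. By (A.4), $Sw^J$ is a bounded martingale. Its initial value is $w$ and its final value is $S$, so the final $S$ is a $w$-sign. ∎

**LEMMA 2.** From $w$-signs, with $w$ unknown, a variable with law $\mathcal N(w,4)$ can be produced using at most $C$ signs on average.

*Proof.* Put $\vartheta=(1+w)/2$. In one trial, draw $z$ from the density $\varphi(z)e^{z_+}/A$, where $z_+=\max(z,0)$ and $A<2$ is the normalizing constant. Take a Poisson$(|z|)$ number of single signs and a Poisson$(1/2)$ number of pairs of signs. Accept $z$ if all the single signs equal $\operatorname{sgn}z$ and no pair is $(+1,+1)$.

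Given $z$, the acceptance probability is $\exp(z\vartheta-z_+-\vartheta^2/2)$. The subdensity of an accepted value is therefore $\varphi(z-\vartheta)/A$. Repeat until acceptance and return $2z-1$. The mean number of trials is $A$, and each uses $\mathrm E|z|+1$ signs on average. ∎

**Proof of Theorem 1.** After multiplication by 10, Lemmas 1 and 2 give independent $\mathcal N(\mu,400)$ variables. Average $\lceil400/\tau^2\rceil$ of them, and add an independent centered normal variable to bring the variance up to $\tau^2$. This proves (a) and the upper bound in (b).

For lower bounds, take two parameters $\mu,\mu'$, each with its own admissible i.i.d. noise independent of the signs. Let $\mathcal K$ be the Kullback–Leibler divergence of the first law of $(s_t,Y_t)$ from the second. Wald's identity and the data processing inequality give, for any exact procedure,
$$\mathcal K\,\mathrm E_\mu N\ge\frac{(\mu-\mu')^2}{2\tau^2}.\tag{A.6}$$
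For noise $\mathcal N(0,\sigma_1^2)$ under both parameters, this reads $\mathrm EN\ge\sigma_1^2/(\delta\tau)^2$. The choice $\sigma_1=\sigma/(2\alpha)$ satisfies condition 3, since $2\Phi(2\alpha)-1\ge\alpha$ for $\alpha\le1/2$. ∎

For Laplace noise, $\mathcal K$ grows only linearly in $|\mu-\mu'|$. If $\mu'$ may range over the whole line, (A.6) therefore forces $\mathrm E_\mu N=\infty$, as asserted in Section 2.

**Proof of Theorem 2.** Take $\sigma=1$.

*Step 1. Lower bound.* Let $H(x)=x^4-6x^2+3$. In (A.6) take $\mu=1$ with noise density $\varphi$, and $\mu'=-1$ with noise density $(1+\eta H)\varphi$, where $0<\eta<1/12$. Both densities have second moment 1. For standard normal $\zeta$ we have $\mathrm EH(\zeta+2\delta)=16\delta^4$, so
$$\mathcal K=2\delta^2-\mathrm E\ln\bigl(1+\eta H(\zeta+2\delta)\bigr)=2\delta^2-16\eta\delta^4+O(\eta^2).$$
For small $\eta$ this is less than $2\delta^2$. Hence $\delta^2\tau^2N_*\ge2\delta^2/\mathcal K>1$ for all $\tau$.

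*Step 2. Reduction to $\tau=1$.* For $\tau\le1$ put $r=\lceil\tau^{-2}\rceil$ and $\tau_1^2=r\tau^2\in[1,2]$. Estimate $\mu/\tau_1$, whose amplitude is $\delta\tau_1$, with unit variance $r$ times. Average the results and multiply by $\tau_1$. This gives (2), so it suffices to attain $\mathrm EN\le(1+o(1))\delta^{-2}$ for $\tau=1$.

Lemma 1 and Theorem 1(b) are available, because $\mathrm P(|\xi_t|\le2\mid\mathcal F_{t-1})\ge3/4$. We shall call them only with small probability.

*Step 3. The main sample.* Fix $0<\varepsilon\le1/10$ and put
$$\lambda=1-4\varepsilon,\qquad\psi(z)=\frac\lambda\varepsilon\sin\varepsilon z,\qquad n=\left\lceil\frac{1+\varepsilon}{\lambda\delta^2}\right\rceil.$$
Below $\delta\to0$ with $\varepsilon$ fixed, and all estimates are uniform in $\mu$ and the noise. Take $n$ measurements and form
$$e_t=\delta\sum_{j\le t}\psi(Z_j),\qquad b_t=1-\delta^2\sum_{j\le t}\psi'(Z_j),\qquad v_t=1-\varepsilon-\delta^2\sum_{j\le t}\psi^2(Z_j).$$
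Let $\nu$ be the first $t$ at which $b_t\le0$, or $v_t\le\varepsilon$, or $|e_t|\ge1/\varepsilon$, or $t=n$. Put $b_*=\max(b_\nu,0)$. For small $\delta$ and all $t\le\nu$,
$$|e_t|\le2/\varepsilon,\qquad|b_t|\le3,\qquad\varepsilon/2\le v_t\le1-\varepsilon,\qquad|b_*-b_\nu|\le\delta^2.\tag{A.7}$$

Since $\mathrm E(Z_t^2\mid\mathcal F_{t-1})\le1+\delta^2$, the conditional mean of $\psi'(Z_t)$ is at least $\lambda(1-\varepsilon^2)$, and that of $\psi^2(Z_t)$ is at most $\lambda^2(1+\delta^2)$. Both variables are bounded. Also $(1+\varepsilon)(1-\varepsilon^2)>1$ and $\lambda(1+\varepsilon)\le1-3\varepsilon$. By Chebyshev's inequality for martingales, $b_n\le0$ and $v_n>\varepsilon$ with probability $1-o(1)$.

Next put $X_t(m)=\delta\psi(Z_t-\delta m)$. The variables $X_t(\mu)=\delta s_t\psi(\xi_t)$, $t\le n$, are martingale differences with total variance at most 2. Their partial sums differ from $e_t$ by at most 2. Kolmogorov's inequality gives $\mathrm P(\max_t|e_t|\ge1/\varepsilon)\le4\varepsilon^2$. Since $v_t$ is nonincreasing, we conclude that
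$$\mathrm P(b_*\ne0)\le4\varepsilon^2+o(1).\tag{A.8}$$

*Step 4. An observable remainder.* For real $y$ and complex $m$ define
$$f_t(y,m)=\varphi_{v_t}(y-e_t-b_tm),\qquad f_*(y,m)=\varphi_{v_\nu}(y-e_\nu-b_*m),$$
$$Q(y,m)=f_0(y,m)-f_*(y,m)-\sum_{t\le\nu}X_t(m)\,\partial_yf_{t-1}(y,m).$$
The function $Q$ is computed from the data and is entire in $m$. At $m=\mu$ the sum has mean zero, so
$$\mathrm E[f_*(y,\mu)+Q(y,\mu)]=\varphi_{1-\varepsilon}(y-\mu),\qquad\int Q(y,\mu)\,dy=0.\tag{A.9}$$

We claim that for all data, all real $y$ and $|m|\le20$,
$$|Q(y,m)|\le C_\varepsilon\,\delta\,|\varphi(y-m)|,\tag{A.10}$$
where $C_\varepsilon$ depends only on $\varepsilon$.

For bounded complex $x$ and $\varepsilon/2\le v\le1-\varepsilon$, the derivatives of $\varphi_v(y-x)$ in $(x,v)$ of order at most three are bounded by $C_\varepsilon|\varphi(y-m)|$. This holds because $v$ stays away from 0 and 1. By (A.7), the bound applies at every step up to $\nu$.

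At step $t$ the center $x=e+bm$ and the variance $v$ change by amounts satisfying
$$\Delta x=X_t(m)+O(\delta^3)=O(\delta),\qquad\Delta v=-(\Delta x)^2+O(\delta^3).$$
Since $\partial_v\varphi_v=\frac12\varphi_v''$, the terms of order $\delta^2$ in Taylor's formula cancel. Thus
$$|f_t-f_{t-1}+X_t(m)\,\partial_yf_{t-1}|\le C_\varepsilon\delta^3|\varphi(y-m)|.$$
Sum over the $O(\delta^{-2})$ steps, and use $|b_*-b_\nu|\le\delta^2$ to replace $f_\nu$ by $f_*$. This proves (A.10).

*Step 5. The output.* Put $c=(1-\varepsilon)\sqrt{1-2\varepsilon}\ge1-3\varepsilon$. Then $G=(1-\varepsilon)\varphi_{1/2}-c\,\varphi_{1/2-\varepsilon}$ is nonnegative, and
$$\varphi=c\,\varphi_{1-\varepsilon}+\varepsilon\varphi+G*\varphi_{1/2}.$$
Given the main sample, we draw $\hat\mu$ from the density
$$c\,f_*(y,\mu)+\bigl[\varepsilon\varphi(y-\mu)+c\,Q(y,\mu)\bigr]+(G*\varphi_{1/2})(y-\mu).\tag{A.11}$$
By (A.9), its expectation is exactly $\varphi(y-\mu)$. For small $\delta$ its three terms are nonnegative, and their masses are the known numbers $c$, $\varepsilon$ and $1-c-\varepsilon\le2\varepsilon$. Choose a term with these probabilities and sample from it as follows.

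*First term.* If $b_*=0$, no measurement is needed. Otherwise obtain $U\sim\mathcal N(\mu,\varepsilon/18)$ from Theorem 1(b). Return $e_\nu+b_*U$ plus an independent centered normal variable of variance $v_\nu-b_*^2\varepsilon/18$, which is nonnegative by (A.7). The mean cost is at most $C/(\varepsilon\delta^2)$.

*Second term.* Draw $y\sim\mathcal N(\mu,1)$ by Theorem 1(b), and expand
$$\frac{c\,Q(y,m)}{\varepsilon\,\varphi(y-m)}=\sum_{k\ge0}r_k\,(m/10)^k.$$
For small $\delta$, (A.10) and Cauchy's inequalities give $|r_k|\le2^{-k-1}$. With probability $|r_k|$, form $\operatorname{sgn}r_k$ times the product of $k$ signs from Lemma 1. With the remaining probability, take a fair sign. Accept $y$ if the result is $+1$, and otherwise repeat.

The subdensity of an accepted value is the second term of (A.11) divided by $2\varepsilon$, which has mass $1/2$. The mean cost is at most $C/\delta^2$.

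*Third term.* Obtain a $\mathcal N(\mu,1/2)$ variable from Theorem 1(b), and add an independent variable with density proportional to $G$. The mean cost is at most $C/\delta^2$.

Combining these costs with (A.8), we get
$$\mathrm EN\le n+C\delta^{-2}\bigl(\varepsilon+\varepsilon^{-1}\mathrm P(b_*\ne0)\bigr)\le(1+C\varepsilon+o(1))\,\delta^{-2}.$$
Since $\varepsilon$ is arbitrary, (4) follows. ∎

**Proof of Theorem 3.** *Upper bound.* For a given index $i$, let $U$ be half the average of $n$ successive values of $Z_t=s_tY_t$. By (5), $U$ has conditional mean $w=\mu_i/2$ and conditional variance at most $1/(4n)$. Project $U$ onto $[-1,1]$, and draw a sign whose mean is the projected value. The projection moves $U$ by at most
$$(|U-w|-1/2)_+\le(U-w)^2/2.$$
So the conditional mean $w'$ of the sign satisfies $|w'-w|\le1/(8n)$.

With true $w$-signs, Lemma 2 produces $\mathcal N(\mu,I_k)$ from at most $Ck$ signs on average. Use the approximate signs instead. The mean number of signs is still at most $Ck$, because each trial requests no signs, and hence accepts, with a fixed positive probability.

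The divergence of a true sign from an approximate one is at most $(w-w')^2/(1-w'^2)\le n^{-2}$. By the chain rule and Pinsker's inequality, the two output laws differ by at most $C\sqrt k/n$ in total variation. Take $n=\lceil C\sqrt k/\varepsilon\rceil$.

*Lower bound.* Put $\beta=12\varepsilon/\sqrt k\le1/2$ and $\mu_i=\beta\omega_i$, where the $\omega_i$ are independent fair signs. Independently of $s_t$ and the past, let a measurement be revealing with probability $\beta^2$. Set $Z_t=\omega_{i_t}/\beta$ for a revealing measurement and $Z_t=0$ otherwise. For each fixed $\omega$, the noise $\xi_t=s_t(Z_t-\mu_{i_t})$ satisfies (5).

Consider $\Lambda=k^{-1/2}\sum_i\omega_i\operatorname{sgn}\hat\mu_i$. Given the data, the $\omega_i$ that were never revealed remain independent fair signs, so their contribution to $\Lambda$ is symmetric. The mean number of revealed indices is at most $\beta^2\mathrm EN$. Therefore
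$$\mathrm E\sin\Lambda\le\beta^2\,\mathrm EN/\sqrt k.\tag{A.12}$$

If the output were exactly $\mathcal N(\mu,I_k)$, we would have
$$\mathrm Ee^{\mathrm i\Lambda}=\bigl(\cos k^{-1/2}+\mathrm i\,\chi\sin k^{-1/2}\bigr)^k,\qquad\chi=2\Phi(\beta)-1\in[0.7\beta,\,0.8\beta].$$
This number has modulus at least $(1-1/(2k))^k\ge1/2$. Its argument $k\arctan(\chi\tan k^{-1/2})$ lies between $7\varepsilon$ and $15\varepsilon$. Its imaginary part is therefore at least $3\varepsilon$.

A total variation error $\varepsilon$ changes $\mathrm E\sin\Lambda$ by at most $2\varepsilon$, so the left side of (A.12) is at least $\varepsilon$. Hence $\mathrm EN\ge k^{3/2}/(144\varepsilon)$ on average over $\omega$, and so for some $\omega$. ∎

## LITERATURE CITED

1. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," Autom. Remote Control, **53**, No. 2 (1992).
2. A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," Math. Methods Statist., **2**, 18–29 (1993).
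3. O. N. Granichin, "Estimating the parameters of linear regression in an arbitrary noise," Autom. Remote Control, **63**, No. 1, 25–35 (2002).
4. B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," Probl. Inf. Transm., **26**, No. 2 (1990).
5. A. Akhavan, M. Pontil, and A. B. Tsybakov, "Exploiting higher order smoothness in derivative-free optimization and continuous bandits," NeurIPS (2020).
6. J. Kirschner and A. Krause, "Bias-robust Bayesian optimization via dueling bandits," ICML (2021), arXiv:2105.11802.
7. S.-J. Kim, G.-S. Kim, and M. Oh, "Experimental design for semiparametric bandits," COLT (2025), arXiv:2506.13390.
8. T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," ICML (2021).
9. O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study," Ann. Inst. H. Poincaré Probab. Statist., **48** (2012).
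10. M. C. Campi and E. Weyer, "Non-asymptotic confidence sets for the parameters of linear transfer functions," IEEE Trans. Autom. Control, **55** (2010).
11. B. Cs. Csáji, M. C. Campi, and E. Weyer, "Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," IEEE Trans. Signal Process., **63** (2015).
12. C. Stein, "A two-sample test for a linear hypothesis whose power is independent of the variance," Ann. Math. Statist., **16** (1945).
13. M. S. Keane and G. L. O'Brien, "A Bernoulli factory," ACM Trans. Model. Comput. Simul., **4** (1994).
14. Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," Ann. Appl. Probab., **15** (2005).
15. M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv preprint (2024).
16. J. Wästlund, "Functions arising by coin flipping," technical report, KTH, Stockholm (1999).
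17. A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," Bernoulli, **12** (2006).
18. I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," J. R. Stat. Soc. B, **86** (2024).
19. R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," Ann. Math. Statist., **27** (1956).
20. P. E. Jacob and A. H. Thiery, "On nonnegative unbiased estimators," Ann. Statist., **43** (2015).
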